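# Exact best subset selection for correlated variables through convex norms

Claude

*Autonomous unpublished manuscript*

**Abstract**

For orthonormal designs, the Smoothed Ordered Weighted $\ell_1$-norm (SOWL) selects exactly the same variables as a best subset criterion. We ask for which correlated designs and complexity penalties a convex regularizer can do this, and we answer the question for all designs of full column rank and all strictly increasing penalties. The answer is a finite list of inequalities. When they hold, a unique norm works, and its path shrinks groups that do not depend on the regularization level. When they fail, no continuous penalized least squares estimator works, convex or not. For standard models of positive correlation, we show that the largest admissible penalty is the effective number of variables $\mathbf 1^\top G_{AA}^{-1}\mathbf 1$, where $G$ is the correlation matrix. We also find the sharp conditions on SOWL weights for equicorrelated designs and for designs of bounded condition number. In the latter case the whole path costs, up to a constant factor, one least squares fit.

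## 1 Introduction

Let $X\in\mathbb R^{n\times d}$ be a design, $P_A$ the projector onto the span of the columns indexed by $A$, and $F$ a set function measuring complexity. Two standard ways to select variables are

$$\min_{A}\ f_y(A):=\|y-P_Ay\|^2+F(A),\tag{BSS}$$

$$\min_{w}\ \tfrac12\|y-Xw\|^2+R(w).\tag{REG}$$

The second, with $R$ convex, is usually regarded as an approximation to the first. Sankaran, Bach and Bhattacharyya [1] proposed the SOWL norm

$$\Omega_{\mathcal S}(w)=\frac12\min_{\eta\ge0}\sum_{i=1}^d\Big(\frac{w_i^2}{\eta_i}+c_i\eta_{(i)}\Big),\qquad c_1\ge\dots\ge c_d>0,$$

to find groups of correlated variables. When $X=I$, this choice involves no approximation: the support of the solution minimizes (BSS) for $F_c(A)=c_1+\dots+c_{|A|}$. This family includes AIC, BIC and the false discovery rate criterion of [5]. Moreover, the groups do not change along the path [1, Theorem 4.5].

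Both facts concern uncorrelated variables, although the norm was designed for correlated ones. We therefore ask: *for which pairs $(X,F)$ does some regularizer select the best subset for every response?*

**Contributions.**

1. We characterize these pairs, identify the only norm that works, and give its path (Theorems 4.2 and 4.3).
2. We show that a discount for correlated groups is unavoidable. If one variable costs $1$, then $m$ variables with common correlation $\rho\ge 0$ can cost at most $m/(1+(m-1)\rho)$. The general form of this bound is attained on all subsets at once for grouped and autoregressive designs, however strong the correlation (Theorem 5.1).
3. We determine which weights $c$ work for equicorrelated designs, and which work for all designs with a given condition number (Theorem 5.2). The latter weights admit an $O(nd^2)$ algorithm (Theorem 5.3).

## 2 Notation

Let $V=\{1,\dots,d\}$. Throughout, the columns $x_i$ are linearly independent, $G=X^\top X$, $F(\emptyset)=0$, and $F$ is strictly increasing under inclusion. We write $H_A=\operatorname{span}\{x_i:i\in A\}$ and $H=H_V$. Without loss of generality, $y\in H$. The *coefficients* of a vector of $H$ are its coordinates in the basis $(x_i)$. We abbreviate $A\cup\{i\}$ and $A\setminus\{i\}$ to $A+i$ and $A-i$.

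A set is *best* for $y$ if it minimizes $f_y$. It is *locally best* if it is no worse than any of its proper subsets and supersets, and *strictly locally best* if it is better than all of them. For $B\subseteq A$,

$$f_y(B)-f_y(A)=\|(P_A-P_B)y\|^2-\big(F(A)-F(B)\big).\tag{1}$$

We use three immediate facts.

- **(F1)** If $A$ is locally best for $y$, the coefficients of $P_Ay$ on $A$ are all nonzero.
- **(F2)** If $A$ is locally best for $y$ and $0<\varepsilon<1$, it is strictly locally best for $y_\varepsilon=(1+\varepsilon)P_Ay+(1-\varepsilon)(y-P_Ay)$.
- **(F3)** If $p\in H_A$ has nonzero coefficients on all of $A$, then $f_{y+\tau p}(S)$ is constant in $\tau$ for $S\supseteq A$. For every other $S$ it tends to infinity with $\tau$.

For $C\subseteq D$, the *minor* $[C,D]$ is the problem with columns $(I-P_C)x_i$, $i\in D\setminus C$, and penalty $F(C\cup\cdot)-F(C)$. We identify its subsets with the sets between $C$ and $D$. On these sets, $f_y$ equals the criterion of the minor at $(P_D-P_C)y$, up to a constant.

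## 3 Related Work: Submodular Relaxations and Subset Selection

**Relaxations.** SOWL is the $\ell_2$-relaxation of $F_c$ in the sense of Obozinski and Bach [2], with dual ball $\{s:\|s_A\|^2\le F_c(A)\ \forall A\}$. For $X=I$ and submodular $F$, the agreement of supports follows from the link between proximal problems and submodular minimization [2, 3]. We claim no novelty for that case, and our chain (3) is modeled on the decomposition used there. El Halabi, Bach and Cevher [4] characterize the set functions whose values survive two specific relaxations. Our question concerns the selected set, ranges over all regularizers, and depends on the design.

The norm (2) combines the construction of [2] with the group standardization of [6]. The trace Lasso [7] is another design-dependent norm. Paths made of orthogonal, linearly decaying components also arise in nonlinear spectral theory [8].

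**Subset selection.** Huo and Ni [9] give conditions, depending on the response, under which $\ell_0$ and $\ell_1$ penalties select the same set. Subset selection reduces to submodular minimization when there are no suppressor variables [10], or under sign conditions that require nonpositive correlations [11, 12]. Backward elimination is known to be optimal when the residual is small enough [13, 14]. Our results hold for every response, allow strong positive correlations, and include converses.

**Magnitude.** The quantity $\mathbf 1^\top G_{AA}^{-1}\mathbf 1$ is the diversity index of Solow and Polasky [15], called magnitude by Leinster [16]. To our knowledge, its extremal role in variable selection is new. One step in our proof is close to the positive cone analysis of the Lasso in [17].

## 4 Exact Criteria - Definition and Properties

**Definition 4.1.** *The pair $(X,F)$ is* exact *if there are a proper function $R:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ and a continuous choice $y\mapsto\hat w(y)$ of minimizers of (REG) such that $\operatorname{supp}\hat w(y)$ is best for all $y$ in a dense subset of $H$.*

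The regularizer may depend on $X$ and $F$. Continuity is automatic for closed convex $R$, and it excludes the tautological choice $R(w)=\frac12F(\operatorname{supp}w)$. Our candidate is the norm

$$\Omega_{X,F}(w)=\max_{s\in K}\langle s,Xw\rangle,\qquad K=\{s\in H:\|P_As\|^2\le F(A)\ \ \forall A\}.\tag{2}$$

Note that $\Omega_{I,F_c}=\Omega_{\mathcal S}$, and that $s\in K$ if and only if $\emptyset$ is best for $s$.

Let $A,B$ be incomparable, with $C=A\cap B$. Put

$$a=F(A)-F(C),\qquad b=F(B)-F(C),\qquad e=F(A\cup B)-F(C),$$

$$\theta_A=\arccos\sqrt{a/e},\qquad\theta_B=\arccos\sqrt{b/e}.$$

Let $\theta$ be the smallest angle between $H_A\cap H_C^\perp$ and $H_B\cap H_C^\perp$. Fix any unit vectors $u,u'$ in these spaces that attain it. We say that the pair *overlaps* if $\theta<\theta_A+\theta_B$. Its *test response* $y_{AB}$ is then the vector of length $\sqrt e$ whose direction divides the arc from $u$ to $u'$ in the ratio $\theta_A:\theta_B$. At this response, both $A$ and $B$ are strictly better than $A\cap B$ and $A\cup B$.

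**Theorem 4.2.** *The following statements are equivalent.*

1. *$(X,F)$ is exact.*
2. *For every $y$, the support of the solution of (REG) with $R=\Omega_{X,F}$ is a best set, and it is contained in all best sets.*
3. ***(L)*** *For every $y$, every locally best set is best.*
4. *For every overlapping pair $A,B$, some $S\in[A\cap B,A\cup B]$ other than $A$ and $B$ satisfies $f_y(S)\le\max\{f_y(A),f_y(B)\}$ at $y=y_{AB}$.*

*In this case $\Omega_{X,F}$ is the only norm that can serve as $R$ in Definition 4.1.*

To describe the path, let $A_0=\emptyset$. As long as $P_{A_{j-1}}y\neq y$, define

$$t_j=\max_{A\supsetneq A_{j-1}}\frac{\|(P_A-P_{A_{j-1}})y\|}{\sqrt{F(A)-F(A_{j-1})}},\tag{3}$$

and let $A_j$ be an inclusion-maximal maximizer. Suppose this stops after $k$ steps, and set $t_0=\infty$ and $t_{k+1}=0$. Then $t_{j+1}<t_j$, since otherwise $A_{j+1}$ would be a larger maximizer at step $j$. Write $y_j=(P_{A_j}-P_{A_{j-1}})y$.

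**Theorem 4.3.** *Assume (L). For $\lambda>0$, the solution of (REG) with $R=\lambda\Omega_{X,F}$ satisfies*

$$X\hat w_\lambda=\sum_{j=1}^k\Big(1-\frac\lambda{t_j}\Big)_+y_j.\tag{4}$$

*If $t_{m+1}\le\lambda<t_m$, its support is $A_m$, which is the smallest minimizer of $\|y-P_Ay\|^2+\lambda^2F(A)$. Each nonzero entry of $\hat w_\lambda$ has the sign of the corresponding coefficient of $y$.*

Thus the groups $A_j\setminus A_{j-1}$ do not depend on $\lambda$. This extends [1, Theorem 4.5] to correlated designs.

**Corollary 4.4.** *If no pair overlaps, then $(X,F)$ is exact. If $(X,F)$ is exact, then no pair of the form $C+i,\ C+j$ overlaps. For orthogonal columns, exactness is equivalent to submodularity of $F$.*

In particular, for $X=I$ the SOWL norms are the only norms that reproduce a strictly increasing cardinality-based criterion.

### 4.1 Proof of Theorem 4.3

*Proof.* We need two lemmas. The first does not assume (L).

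**Lemma 4.A.** *If $A$ is best for $y+v$ for all small $v\in H\cap H_A^\perp$, then every best set for $y$ is contained in $A$.*

*Proof.* Best sets maximize $g_y(S)=\|P_Sy\|^2-F(S)$. If $B$ is best for $y$, then
$$g_{y\pm v}(B)\le g_{y\pm v}(A)=g_y(A)=g_y(B).$$
Adding the two inequalities gives $P_Bv=0$. Hence $H_B\subseteq H_A$. □

**Lemma 4.B.** *Property (L) passes to every minor $[C,V]$.*

*Proof.* Add $\tau\sum_{i\in C}x_i$ to the response. By (F3), a set that is locally best in $[C,V]$ is locally best in the full problem for large $\tau$. □

*Proof of Theorem 4.3 continued.*

1. *The set $A_j$ is best for $y/\lambda$ when $t_{j+1}\le\lambda\le t_j$.* For $j=0$ this is the definition of $t_1$. Assume it for $j-1$. At $\lambda=t_j$ the set $A_j$ ties with $A_{j-1}$, so it is best. By (1), it remains no worse than its subsets as $\lambda$ decreases. By (3), it is no worse than its supersets while $\lambda\ge t_{j+1}$. Now apply (L).

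2. *Formula (4).* By scaling, take $\lambda=1$. Let $r_m=y-P_{A_m}y$, and $r_{j-1}=y_j/t_j+r_j$ for $1\le j\le m$. We claim that $A_j$ is best in $[A_j,V]$ for $r_j$.

   For $j=m$ this holds because $t_{m+1}\le1$. Assume it for $j$ and consider the response $r_{j-1}$. The set $A_j$ is still best in $[A_j,V]$. By (3), both $A_{j-1}$ and $A_j$ are best in $[A_{j-1},A_j]$. By Lemma 4.B, $A_j$ is best in $[A_{j-1},V]$, and hence so is $A_{j-1}$. This proves the claim.

   It follows that $s=r_0\in K$. Also $\|P_{A_j}s\|^2=F(A_j)$ for $j\le m$, and
   $$y-s=\sum_{j=1}^m\alpha_jP_{A_j}s,\qquad \alpha_j=t_j-\max\{t_{j+1},1\}>0.$$
   For $s'\in K$, the Cauchy–Schwarz inequality gives $\langle s',P_{A_j}s\rangle\le F(A_j)=\langle s,P_{A_j}s\rangle$. So $s$ is the projection of $y$ onto $K$. Moreau's decomposition gives $X\hat w_1=y-s$, which is (4).

3. *Signs and support.* Let $1\le j<k$ and $\tau\ge0$. For the response $y/t_{j+1}+\tau P_{A_j}y$, step 1 and (1) show that $A_j$ is locally best and ties with $A_{j+1}$. So both are best. By (F1), no coefficient of $P_{A_{j+1}}y/t_{j+1}+\tau P_{A_j}y$ on $A_{j+1}$ vanishes for any $\tau\ge0$. The coefficients of $P_{A_j}y$ on $A_j$ are nonzero too, so their signs agree with those of $P_{A_{j+1}}y$.

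   By (4), $X\hat w_1$ is a positive combination of $P_{A_1}y,\dots,P_{A_m}y$. Its support is therefore $A_m$, and its signs are those of $P_{A_k}y=y$.

4. *Minimality.* Let $A$ be best for $y$. By (F2), it is strictly locally best near $y_\varepsilon$. By (L) and Lemma 4.A, it is the only best set for $y_\varepsilon$. Steps 1–3 show that the solution at $y_\varepsilon$ has support $A$. Letting $\varepsilon\to0$ gives $A_m\subseteq A$. □

### 4.2 Proof of Theorem 4.2

*Proof.* Theorem 4.3 gives $3\Rightarrow2$, and $2\Rightarrow1$ is clear. The next proposition closes this cycle.

**Proposition 4.C.** *Exactness implies (L).*

*Proof.* Let $\mathcal Y$ be the dense set in Definition 4.1, and let $\mu=X\hat w$. Adding the optimality inequalities at two responses gives
$$\langle\mu(y)-\mu(y'),y-y'\rangle\ge0.\tag{5}$$

Fix $A$, and let $U$ be the open set of responses for which $A$ is the only best set. By (1), the responses for which $A$ is strictly locally best form a set $Q+N$, where
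$$Q=\{p\in H_A:\|p-P_Bp\|^2>F(A)-F(B)\ \ \forall B\subsetneq A\},$$
$$N=\{v\in H\cap H_A^\perp:\|P_Bv\|^2<F(B)-F(A)\ \ \forall B\supsetneq A\}.$$
Both are open in their subspaces, $N$ is convex, and $U\subseteq Q+N$. By (F2) and continuity of $f_y$ in $y$, it suffices to prove $U=Q+N$.

1. *On $U$, $\mu(y)$ depends only on $P_Ay$.* By density and continuity, $\mu(U)\subseteq H_A$. Let $y,y'\in U$ have the same projection, and let $h\in H_A$. For small $t>0$, (5) gives $\langle\mu(y'+th)-\mu(y),h\rangle\ge0$. Let $t\to0$. Since $h$ is arbitrary, $\mu(y')=\mu(y)$.

2. *If $y_0\in U\cap\mathcal Y$ and $p=P_Ay_0$, then $p+N\subseteq U$.* The set $\{v\in N:p+v\in U\}$ is open and nonempty. Let $v\in N$ lie in its closure. By step 1 and continuity, $\hat w(p+v)=\hat w(y_0)$, which has support $A$.

   Hence $\operatorname{supp}\hat w\supseteq A$ on an open neighborhood $O\subseteq Q+N$ of $p+v$. On $O\cap\mathcal Y$ this support is best, so it equals $A$. Thus $A$ is best throughout $O$. Lemma 4.A and $p\in Q$ give $p+v\in U$. The claim follows because $N$ is connected.

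3. Let $Q'=P_AU$, an open subset of $Q$. The points $p$ of step 2 are dense in $Q'$. So if $p\in Q$ lies in the closure of $Q'$, then $A$ is best on $p+N$, and Lemma 4.A gives $p+N\subseteq U$. Therefore $U=Q'+N$, and $Q'$ is closed in $Q$.

   For any $p\in Q$, the ray $\{\tau p:\tau\ge1\}$ stays in $Q$ and, by (F3), meets $Q'$. Hence $Q'=Q$. □

For statement 4 we need two further lemmas.

**Lemma 4.D.** *If (L) holds, then it holds in every minor, and the best sets for a given response are closed under intersection and union.*

*Proof.* Let $y\in H_D$, and let $A$ be locally best in $[\emptyset,D]$. Apply Theorem 4.3 in $[A,V]$. Its smallest best set adds only variables with nonzero coefficient in $y$, so it is contained in $D$. Thus $A$ is no worse than any superset in $V$, and it is best by (L). Together with Lemma 4.B, this covers all minors.

Now let $A,B$ be best, and work in $[A\cap B,A\cup B]$. The smallest best set is contained in both, so it is $A\cap B$. An inclusion-maximal best set $S$ stays locally best, and hence best, under small perturbations orthogonal to $H_S$. By Lemma 4.A it contains $A$ and $B$, so it is $A\cup B$. □

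**Lemma 4.E.** *Let $A$ and $B=V\setminus A$ be nonempty, and let*
$$Z=\big\{y:\max\{f_y(A),f_y(B)\}<\min\{f_y(\emptyset),f_y(V)\}\big\}.$$
*If $Z\ne\emptyset$, then the pair overlaps, and every point of $Z$ is joined to $y_{AB}$ or $-y_{AB}$ by a path in $Z$.*

*Proof.* For $\|y\|^2\le e$, membership in $Z$ means $\|P_Ay\|^2>a$ and $\|P_By\|^2>b$. For $\|y\|^2\ge e$, it means $\|y-P_Ay\|^2<e-a$ and $\|y-P_By\|^2<e-b$. So we can move radially within $Z$ to the sphere $\|y\|^2=e$. There, $Z$ consists of the points whose angles to $H_A$ and $H_B$ are less than $\theta_A$ and $\theta_B$.

Call a pair of unit vectors $p\in H_A$, $p'\in H_B$ *close* if their angle is less than $\theta_A+\theta_B$. For such a pair, let $m(p,p')$ be the point of the sphere dividing their arc in the ratio $\theta_A:\theta_B$. It depends continuously on the pair. It lies in the intersection of the open caps of radii $\theta_A,\theta_B$ about the directions $p,p'$. This intersection is spherically convex and contained in $Z$.

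The normalized projections of $y$ onto $H_A$ and $H_B$ form a close pair $(p,p')$ whose caps contain $y$. So $A,B$ overlap, and $y$ is joined to $m(p,p')$. If $|A|=|B|=1$ and $(p,p')=\pm(u,u')$, we are done. If $|A|=|B|=1$ and $(p,p')=\pm(u,-u')$, we are in the exceptional case discussed after this proof.

Otherwise assume $|B|\ge2$. Change the sign of $(u,u')$ so that $\langle p,u\rangle\ge0$. It remains to deform $(p,p')$ into $(u,u')$ through close pairs. Let $q_t=(1-t)p+tu$ and $\sigma=\|P_Bp\|$.

If $\sigma=0$, rotate $p'$ to $u'$ in $H_B$, and then move $p$ along $q_t/\|q_t\|$. The inner product never drops below its initial value $0$.

If $\sigma>0$, first rotate $p'$ to $P_Bp/\sigma$, which can only increase the inner product. Since $P_AP_Bu=u\cos^2\theta$,
$$\|P_Bq_t\|^2-\sigma^2\|q_t\|^2=(\cos^2\theta-\sigma^2)\big(2t(1-t)\langle p,u\rangle+t^2\big)\ge0.$$
So the normalized pairs $(q_t,P_Bq_t)$ are close, and they end at $(u,u')$. □

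*The exceptional case.* When $d=2$ and $\theta_A+\theta_B>\pi-\theta$, the set $Z$ has two additional components. The path assertion of Lemma 4.E is therefore made, and used, only for $d\ge3$. The overlap assertion holds for all $d$.

*Proof of Theorem 4.2 continued.*

$3\Rightarrow4$. If no such $S$ exists, then $A$ and $B$ are both strictly locally best in $[A\cap B,A\cup B]$. By Lemma 4.D they are both best there, and so is $A\cap B$. This is a contradiction.

$4\Rightarrow3$. Statement 4 passes to minors. If (L) fails, we may therefore assume that it holds in every proper minor. By (F2), some $A$ is strictly locally best but not best for some $y$. Then $A\ne\emptyset,V$. Let $B=V\setminus A$.

For $S\ne A,B$, the minor $[A\cap S,A\cup S]$ is proper. By Lemma 4.D, whenever $A$ is strictly locally best, it is the only best set in that minor. So only $B$ can beat or tie with $A$. Along $y+\tau P_Ay$, $\tau\ge0$, the set $A$ stays strictly locally best, and by (F3) it ties with $B$ for some $\tau$. Thus the open symmetric set
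$$W=\big\{y:\max\{f_y(A),f_y(B)\}<f_y(S)\ \ \forall S\ne A,B\big\}\subseteq Z$$
is nonempty. In particular, the pair overlaps.

We show that $W$ is closed in $Z$. Suppose $y\in Z\setminus W$ lies in its closure. By the symmetry of $W$ and $Z$ in $A,B$, assume $f_y(A)\ge f_y(B)$. Every set other than $B$ has value at least $f_y(A)$, and some $S\ne A,B$ attains this value.

The proper minor $[A\cap S,A\cup S]$ does not contain $B$, so $A$ and $S$ are best in it. By Lemma 4.D, some $S'\ne A$ comparable with $A$ ties with $A$. Since $y\in Z$, we have $S'\ne\emptyset,V$. Hence $S'$ is incomparable with $B$.

It follows that $S'$ is locally best, and hence best, in the proper minor $[B\cap S',B\cup S']$. As $f_y(B)\le f_y(S')$, the set $B$ is best there too. By Lemma 4.D, both $B\cap S'$ and $B\cup S'$ have value $f_y(A)$. One of them is $\emptyset$ or $V$, which contradicts $y\in Z$.

If $d\ge3$, Lemma 4.E now gives $y_{AB}\in W$. If $d=2$, then $W=Z$, which contains $y_{AB}$. Either way statement 4 fails.

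*Uniqueness.* Any norm can be written as $R(w)=\max_{s\in K'}\langle s,Xw\rangle$ for a convex body $K'\subset H$, and then $\hat w(y)=0$ exactly on $K'$. If $R$ satisfies Definition 4.1, then $\mathcal Y\cap K'\subseteq K$ and $\mathcal Y\cap\operatorname{int}K\subseteq K'$. Taking closures gives $K'=K$. □

### 4.3 Proof of Corollary 4.4

*Proof.* Without overlapping pairs, statement 4 is vacuous. For an overlapping pair $C+i,C+j$, the only candidates for $S$ are $C$ and $C+i+j$. Both are strictly worse at the test response, so statement 4 fails. For orthogonal columns, $\theta=\pi/2$, and $\theta_A+\theta_B\le\pi/2$ is equivalent to $e\le a+b$. This inequality for all pairs $C+i,C+j$ is equivalent to submodularity, which gives it for all pairs. □

## 5 Regularization with Correlated Variables

Exactness is unchanged by rescaling $F$ or the columns. For unit columns, define the *magnitude*
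$$M(A)=\mathbf 1^\top G_{AA}^{-1}\mathbf 1.$$
Let $\Theta=G^{-1}$. The condition $\Theta_{ij}\le0$ says that the partial correlation of $x_i$ and $x_j$, given the other columns, is nonnegative.

**Theorem 5.1.** *Let the columns have unit length.*

1. *If $(X,F)$ is exact and $F(\{i\})\le1$ for all $i$, then for every $A$,*
$$F(A)\le\min_{\epsilon\in\{\pm1\}^A}\epsilon^\top G_{AA}^{-1}\epsilon\le M(A).$$
2. *Let $h\in\mathbb R^d$ have positive entries, and let $F^h(A)=\|P_AXh\|^2$. Then $F^h$ is strictly increasing with $(X,F^h)$ exact if and only if $\Theta_{ij}\le0$ for all $i\ne j$.*
3. *If $\Theta$ has nonpositive off-diagonal entries and positive row sums, then $M$ is the pointwise largest exact penalty that charges at most $1$ for each single variable.*

By part 1, a pair of variables can cost at most $2/(1+|G_{ij}|)$. So a penalty proportional to $|A|$, such as AIC or BIC, is exact *only* for orthogonal designs.

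Part 3 covers mutually orthogonal groups $\mathcal G_g$ with internal correlations $\rho_g\in[0,1)$. There,
$$M(A)=\sum_g\frac{|A\cap\mathcal G_g|}{1+(|A\cap\mathcal G_g|-1)\rho_g}.$$
It also covers the autoregressive designs $G_{ij}=\rho^{|i-j|}$ with $\rho\in[0,1)$.

We now return to the SOWL penalties $F_c$, with positive weights.

**Theorem 5.2.**

1. *Let $G=(1-\rho)I+\rho\mathbf 1\mathbf 1^\top$ with $0\le\rho<1$. Then $(X,F_c)$ is exact if and only if*
$$\frac{c_{k+1}}{c_k}\le\frac{1+(k-2)\rho}{1+k\rho},\qquad 1\le k<d.$$
2. *Let $\kappa\ge1$. Then $(X,F_c)$ is exact for every design whose Gram matrix has condition number at most $\kappa$ if and only if $c_k\ge\kappa c_{k+1}$ for $1\le k<d$.*

In particular, every design admits exact cardinality-based criteria.

Under the sharp condition of part 2, the following backward elimination rule (studied in [14]) almost finds the best sets. Start with $D_d=V$. Obtain $D_{l-1}$ from $D_l$ by deleting a variable whose coefficient in $P_{D_l}y$ has the smallest absolute value.

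**Theorem 5.3.** *Let $\kappa>1$, let $G$ have condition number at most $\kappa$, and let $c_k\ge\kappa c_{k+1}$ for all $k<d$. For every $y$ and $\lambda>0$, each minimizer $A$ of $\|y-P_Ay\|^2+\lambda^2F_c(A)$ satisfies*
$$A\subseteq D_{\min\{|A|+2,\,d\}}.$$
*Consequently, the entire path (4) can be computed in $O(nd^2)$ operations.*

### 5.1 Proof of Theorem 5.1

*Proof.*

1. By Lemma 4.D we may take $A=V$. Fix $\epsilon$, and let $s=X\beta$ maximize $\langle s,X\epsilon\rangle$ over $K$. For $\tau>0$, the projection of $s+\tau X\epsilon$ onto $K$ is $s$, so the solution at this response is $\tau\epsilon$. Hence $V$ is best for all $\tau>0$, and by continuity for $\tau=0$.

   Since $\emptyset$ is also best for $s$, we get $\|s\|^2=F(V)$. By (F1), no entry of $\beta+\tau\epsilon$ vanishes for $\tau\ge0$, so $\operatorname{sign}\beta=\epsilon$. Finally, $|\langle x_i,s\rangle|\le1$ gives
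   $$\|s\|^2=\sum_i\beta_i\langle x_i,s\rangle\le\epsilon^\top\beta\le\|s\|\,(\epsilon^\top G^{-1}\epsilon)^{1/2}.$$

2. Suppose $\Theta_{ij}\le0$ for all $i\ne j$. A positive definite matrix with nonpositive off-diagonal entries has an entrywise nonnegative inverse [18]. With $S=V\setminus A$, the coefficients of $P_AXw$ are
   $$w_A-\Theta_{AS}\Theta_{SS}^{-1}w_S.$$
   For $w\ge0$ they are at least $w_A$. So every $P_A$ preserves the cone $\mathcal C=\{Xw:w\ge0\}$. Also, $P_AXh$ has positive coefficients on $A$, so $F^h$ is strictly increasing.

   The inverse Gram matrices of $[A,V]$ and $[\emptyset,A]$ are $\Theta_{SS}$ and $\Theta_{AA}-\Theta_{AS}\Theta_{SS}^{-1}\Theta_{SA}$. Both have nonpositive off-diagonal entries. In both minors the penalty again has the form $F^{h'}$ with $h'$ positive. It therefore suffices to check statement 4 of Theorem 4.2 for $B=V\setminus A$.

   The map $P_AP_B$ preserves $\mathcal C\cap H_A$. By the Perron–Frobenius theorem, it has a unit top eigenvector $u$ in that cone. Take $u'=P_Bu/\|P_Bu\|$, or any unit vector of $\mathcal C\cap H_B$ if $P_Bu=0$. With this choice, $y=y_{AB}$ lies in $\mathcal C$.

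   Write $\beta_i^D(y)$ for the $i$th coefficient of $P_Dy$. For $i\in D$, (1) becomes
   $$f_y(D-i)-f_y(D)=\big(\beta_i^D(y)^2-\beta_i^D(Xh)^2\big)\operatorname{dist}(x_i,H_{D-i})^2.$$
   Both coefficients are nonnegative. So this difference has the sign of $\beta_i^D(z)$, where $z=y-Xh$.

   If $A$ is strictly locally best, it follows that $P_Az$ has positive coefficients on $A$, and that $\langle x_i,z-P_Az\rangle<0$ for $i\notin A$. Then $P_Az$ is the projection of $z$ onto $\mathcal C$, and its support is $A$. This projection is unique, so $A$ and $B$ cannot both be strictly locally best. Hence statement 4 holds.

   Conversely, suppose $F^h$ is strictly increasing and $\Theta_{ij}>0$. In the minor $[V-i-j,V]$, the two columns form an angle $\varphi>\pi/2$, so $\theta=\pi-\varphi$. The projection of $Xh$ splits $\varphi$ into positive angles $\alpha$ and $\alpha'$. Then
   $$\theta_A+\theta_B=\min\{\alpha,\pi-\alpha\}+\min\{\alpha',\pi-\alpha'\}>\pi-\varphi.$$
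   By Corollary 4.4, exactness fails.

3. Take $h=\Theta\mathbf 1$. Then $X^\top Xh=\mathbf 1$, so $F^h=M$. Now combine parts 1 and 2. □

### 5.2 Proof of Theorem 5.2

*Proof.* We use a known inequality and a formula for $\theta_A+\theta_B$.

**Lemma 5.A** (generalized Wielandt inequality [19]). *Let $Y^\top Y$ have condition number at most $\kappa$. If two lines form an angle $\varphi\in[0,\pi/2]$, then their images under $Y$ form an angle $\varphi'\in[0,\pi/2]$ with $\tan^2(\varphi'/2)\ge\kappa^{-1}\tan^2(\varphi/2)$.*

This applies to every minor, because passing to principal submatrices and Schur complements does not increase the condition number.

**Lemma 5.B.** *Suppose $e\le a+b$, and let $\xi=(e-a)/b$ and $\xi'=(e-b)/a$. Then*
$$\cos(\theta_A+\theta_B)=\frac{\sqrt{ab}-\sqrt{(e-a)(e-b)}}{e}=\frac{\sqrt{(1-\xi)(1-\xi')}}{1+\sqrt{\xi\xi'}},$$
*which is nonincreasing in $\xi$ and $\xi'$.*

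*Proof.* The first equality is the addition formula. If $e=a+b$, both expressions vanish. Otherwise $(a,b,e)$ is proportional to $(1-\xi,\,1-\xi',\,1-\xi\xi')$, and substitution gives the second. □

*Proof of Theorem 5.2 continued.*

*Necessity.* For the pair $C+i,C+j$ with $|C|=k-1$, we have $\cos(\theta_A+\theta_B)=(c_k-c_{k+1})/(c_k+c_{k+1})$. Also $\cos\theta=|\rho_{ij|C}|$, the absolute partial correlation given $C$. Corollary 4.4 therefore requires
$$\frac{c_{k+1}}{c_k}\le\frac{1-|\rho_{ij|C}|}{1+|\rho_{ij|C}|}.$$
For part 1, substitute $\rho_{ij|C}=\rho/(1+(k-1)\rho)$. For part 2, take $G$ equal to the identity except for $G_{12}=G_{21}=(\kappa-1)/(\kappa+1)$, and let $\{i,j\}=\{1,2\}$.

*Sufficiency in part 2.* Every pair has $\xi,\xi'\le1/\kappa$. By Lemma 5.B, and Lemma 5.A with $\varphi=\pi/2$,
$$\cos(\theta_A+\theta_B)\ge\frac{\kappa-1}{\kappa+1}\ge\cos\theta.$$
So no pair overlaps.

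*Sufficiency in part 1.* Projecting out $l$ columns replaces $\rho$ by $\rho/(1+l\rho)$ and $c_k$ by $c_{l+k}$. This preserves the hypothesis, so we may assume $A\cap B=\emptyset$. Let $|A|=p$ and $|B|=q$. Put $\nu_k=1+(k-1)\rho$ and $M_k=k/\nu_k$.

For $w,w'$ supported on $A,B$, we have $\langle Xw,Xw'\rangle=\rho(\mathbf 1^\top w)(\mathbf 1^\top w')$. Hence $\cos\theta=\rho\sqrt{M_pM_q}$.

First take the weights $c_k^*=M_k-M_{k-1}$. Their ratios $c^*_{k+1}/c^*_k=\nu_{k-1}/\nu_{k+1}$ equal the stated bounds. Since $M_{p+q}-M_p=q(1-\rho)/(\nu_p\nu_{p+q})$,
$$\cos(\theta_A+\theta_B)=\frac{\sqrt{M_pM_q}}{M_{p+q}}\Big(1-\frac{1-\rho}{\nu_{p+q}}\Big)=\rho\sqrt{M_pM_q}=\cos\theta.$$

In general, $c_k=c_k^*g_k$ with $g$ nonincreasing. The ratio $c^*_{p+j}/c^*_j$ is nondecreasing in $j$. Chebyshev's sum inequality with weights $c_j^*$ therefore gives
$$\xi=\frac{\sum_{j\le q}c^*_{p+j}g_{p+j}}{\sum_{j\le q}c^*_jg_j}\le\frac{\sum_{j\le q}c^*_{p+j}g_j}{\sum_{j\le q}c^*_jg_j}\le\frac{\sum_{j\le q}c^*_{p+j}}{\sum_{j\le q}c^*_j}.$$
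So $\xi$ is at most its value for $c^*$, and the same holds for $\xi'$. By Lemma 5.B, no pair overlaps. □

### 5.3 Proof of Theorem 5.3

*Proof.* We start with an elementary inequality.

**Lemma 5.C.** *Let $m\ge3$, $0<r<1$, $\delta=1-r$, $\omega=(\sqrt{m+1}-1)/2$ and $\Sigma=1+r+\dots+r^{m-1}$. Then $(1+\omega\delta)^2\Sigma<m$.*

*Proof.* For $m=3$, the left side equals $3-\delta^2(5-\delta-\delta^2)/4$. For $m=4$, we have $\omega<2/3$, so it is at most
$$4-(6\delta+20\delta^2-15\delta^3-4\delta^4+4\delta^5)/9<4.$$
For $m\ge5$, we have $(1+\omega)^2<(m+1)/2$, so $(1+\omega\delta)^2<1+(m-1)\delta/2$. Summing the convexity bounds $r^j\le1-\frac jm(1-r^m)$ over $0\le j<m$ gives $\Sigma+\frac{m-1}2(1-r^m)\le m$. Since $1-r^m=\delta\Sigma$, the claim follows. □

*Proof of Theorem 5.3 continued.* Let $A\subseteq D$, with $|A|=k$ and $m=|D\setminus A|\ge3$. By downward induction, it suffices to show that the variable deleted from $D$ is not in $A$.

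Suppose it is $i\in A$, and work in the minor $[A-i,D]$. The response of this minor has $m+1$ coefficients, equal to those of $P_Dy$, and the $i$th is smallest in absolute value. So the angle $\varphi$ between the coefficient vector and the $i$th axis satisfies $\cos\varphi\le1/\sqrt{m+1}$. Equivalently, $\tan^2(\varphi/2)\ge\tau:=\omega/(1+\omega)$.

Let $r=1/\kappa$, and let $\varphi'$ be the angle between the response of the minor and the line spanned by its $i$th column. Comparing $A$ with $A-i$ and with $D$ gives
$$\tan^2\varphi'=\frac{\|(P_D-P_A)y\|^2}{\|(P_A-P_{A-i})y\|^2}\le\frac{c_{k+1}+\dots+c_{k+m}}{c_k}\le r\Sigma.$$
On the other hand, Lemma 5.A gives $\tan^2(\varphi'/2)\ge r\tau$. Hence
$$\tan^2\varphi'\ge\frac{4r\tau}{(1-r\tau)^2}=\frac{rm}{(1+\omega\delta)^2}.$$
These two bounds contradict Lemma 5.C.

It remains to count operations. Forming $G^{-1}$ and the least squares coefficients costs $O(nd^2)$. Each deletion updates the inverse Gram matrix $\Theta^D$ and the coefficients $\beta^D$ in $O(d^2)$. Removing a set $S$ with $|S|\le2$ from $D$ increases the squared residual by $(\beta^D_S)^\top(\Theta^D_{SS})^{-1}\beta^D_S$, which costs $O(1)$ to evaluate. So all candidates are scored in $O(d^3)$.

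Keep the best candidate of each size. The lower envelope of the resulting $d+1$ affine functions of $\lambda^2$ yields the $A_j$ and $t_j$, by Theorem 4.3. One QR factorization then yields the $y_j$. Since $n\ge d$, the total is $O(nd^2)$. □

## 6 Conclusion

The agreement between SOWL and best subset selection extends to correlated designs, provided the complexity penalty discounts correlated variables enough. Theorem 4.2 says exactly when it does, and Theorem 5.1 identifies the smallest possible discount in standard models.

Two limitations remain. We assumed full column rank throughout. Also, $K$ has exponentially many constraints, so exactness does not by itself give an efficient algorithm outside the setting of Theorem 5.3. We do not know whether every exact pair can be solved in polynomial time, as submodular minimization guarantees for orthogonal designs.
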